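# The optimal trade-off between feature-conditional and size-conditional coverage of prediction intervals

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional coverage; Conformal prediction; Minimax rate; Nearest neighbors; Prediction interval; Size-stratified coverage

## Abstract

Prediction intervals on a map are commonly checked by their coverage within strata of the features and within strata of the interval length. Experiments with *k*-nearest neighbor (*k*-NN) forest maps suggest that tuning for one check harms the other. We determine this trade-off over all prediction methods. We assume $n$ independent plots, $d$ features with a density bounded below on a cube, and a nominal level of at least 80%. The response has a bounded range, its conditional density is bounded above and below, and its conditional distribution is $\beta$-Hölder in the features, $\beta\le1$. Both coverage errors are root mean squares, and coverage given the features is averaged over training sets. Suppose that the worst-case feature error must not exceed $\varepsilon$. If $\varepsilon$ is below a small multiple of $n^{-\beta/(2\beta+d)}$, the smallest worst-case size error has order $\min\{1,(n\varepsilon^{d/\beta})^{-1/2}\}$. Above a large multiple, it has order $n^{-1/2}\varepsilon^{-1/4}$. The optimal size error therefore falls by a power of $n$ while $\varepsilon$ changes by a constant factor. Order statistics of the $k$ nearest neighbors attain the first rate, and a new conformal procedure with random classes attains the second. For one-sided bounds computed from $k$ neighbors that share the distribution of the target, we also find the exact trade-off curve as $k\to\infty$.

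## 1. Introduction

A forest attribute map is more useful when every grid cell carries a prediction interval. Conformal prediction supplies intervals that cover the true value at a chosen rate on average over the map (Vovk et al., 2005; Papadopoulos et al., 2011). Users usually want two further properties. The rate should hold in every kind of forest, and it should hold among the cells where the map shows a short interval, because those cells will be trusted most.

The two properties are assessed by feature-stratified and size-stratified coverage (Angelopoulos and Bates, 2022), or by their worst-slab versions (Cauchois et al., 2021). They are often treated as two views of the same goal. For example, Feldman et al. (2021) penalized dependence between length and coverage in order to improve coverage given the features. However, Kuronen et al. (2025) observed a conflict in Finnish inventory data. For intervals based on the standard deviation of the $k$ nearest neighbors, a small offset improved coverage by features and worsened coverage by length, and they settled on an intermediate offset. This raises the question whether a better method could avoid the compromise.

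Earlier theory does not answer it. Exact distribution-free coverage given continuous features forces uninformative intervals (Lei and Wasserman, 2014; Barber et al., 2021). Approximate guarantees and minimax rates are available under smoothness (Lei and Wasserman, 2014; Conrad et al., 2026; Ohn, 2026). Jung et al. (2023) obtained approximate coverage given both the reported threshold and membership in groups, but the groups must be listed in advance. Two classical facts point to a conflict: a posterior mean cannot be unbiased except in degenerate cases (Blackwell and Girshick, 1954), and Student's interval does not keep its level on recognizable subsets of samples (Buehler and Feddersen, 1963). The closest quantitative results are lower bounds for the bias–variance trade-off (Low, 1995; Derumigny and Schmidt-Hieber, 2023) and the balance between calibration and sharpness in histogram binning (Sun et al., 2023).

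The aim of this paper is to find which pairs of coverage errors can be attained. First, we determine the trade-off over all methods for the Hölder class of Section 2, up to constant factors and outside a constant-factor window (Theorem 1). Second, we give procedures that attain it. One of them rests on a new lemma, by which randomly chosen partitions into $O(B)$ classes have a bias of order $B^{-2}$. Third, we show that the conflict persists for worst-slab coverage by length (Proposition 3), and we compute its exact constants in a local model for *k*-NN (Theorem 2).

## 2. Data model

The training data $D=((X_1,Y_1),\dots,(X_n,Y_n))$, $n\ge2$, and the target unit $(X,Y)$ are i.i.d. with law $P$. The features lie in $[0,1]^d$, with the maximum norm, and the response is scaled to $[0,1]$.

Let $\mathcal F$ be the set of distribution functions on $[0,1]$ with a density between $1/2$ and $2$. Fix $\beta\in(0,1]$. The class $\mathcal P$ consists of the laws for which

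- the distribution $\mu$ of $X$ has a density of at least $1/2$;
- the distribution function $F_x$ of $Y$ given $X=x$ belongs to $\mathcal F$;
- $\sup_y|F_x(y)-F_{x'}(y)|\le |x-x'|^\beta$ for all $x,x'$.

The nominal coverage is $\tau=1-\alpha$, with $0<\alpha\le1/5$. We write

$$\varepsilon_n=n^{-\beta/(2\beta+d)}$$

for the usual estimation rate in this class. Note that $\varepsilon_n\ge n^{-1/3}$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha,\beta,d$.

## 3. Methods

A *method* is any measurable rule that returns an interval $\hat C=\hat C(D,X,U)\subset[0,1]$. Here $U$ is an independent random number drawn for the target unit. We write $L$ for the length of $\hat C$. All splitting, feature selection and tuning are part of the rule.

Intervals are cut to the range of the response before their length is measured. Otherwise an upper bound $Q$ could be reported as $[Q-1,Q]$, and the length would say nothing.

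### 3.1. Order statistics of the *k* nearest neighbors

Let $Y_{(1)}\le\dots\le Y_{(k)}$ be the responses of the $k$ nearest neighbors of the target, and put $Y_{(0)}=0$ and $Y_{(k+1)}=1$. Round $\tau(k+1)$ randomly up or down to an integer $R$ with mean $\tau(k+1)$. With $i=\lfloor(k+1-R)/2\rfloor$, report

$$\hat C=[Y_{(i)},Y_{(i+R)}].\tag{1}$$

This is a local version of the interval of Wilks (1941). We allow $0\le k\le n$. For $\alpha=0.1$ and $k\ge19$, both endpoints are responses of neighbors.

### 3.2. Conformal prediction with random classes

This procedure has an integer parameter $B\ge1$. The data are split into $D_1$, with $n_1=\lceil n/2\rceil$ plots, and $D_2$, with the remaining $n_2$.

#### 3.2.1. Pilot estimate and score

Divide the feature space into $M=\lceil n^{1/(2\beta+d)}\rceil^d$ equal cubes, and let $j(x)$ be the cube containing $x$. For cube $j$, take the $\lceil n_1^{2\beta/(2\beta+d)}\rceil$ nearest neighbors of its center in $D_1$. Fix a finite $(1/n)$-net of $\mathcal F$ in the supremum norm, and let $\hat F_j$ be the member closest to the empirical distribution function of their responses. Put $p_j=(N_j+1)/(n_1+M)$, where $N_j$ counts the plots of $D_1$ in the cube.

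For $\ell\in[0,1]$, let $I_j(\ell)\subset[0,1]$ be the interval of length $\ell$ whose two tails have equal probability under $\hat F_j$. These intervals are nested. Their probability $\hat G_j(\ell)$ under $\hat F_j$ therefore defines a function $\hat G_j\in\mathcal F$. The conformity score of $(x,y)$ is the least $\ell$ with $y\in I_{j(x)}(\ell)$.

#### 3.2.2. Classes

For a nonempty set $A$ of cubes, define the pooled quantile $q(A)$ by

$$\sum_{j\in A}p_j\{\hat G_j(q(A))-\tau\}=0.\tag{2}$$

A partition of the cubes into classes has the *error vector* $v_j=\hat G_j(q(A))-\tau$, where $A$ is the class of $j$.

**Lemma 1.** *Let $\hat G_1,\dots,\hat G_M\in\mathcal F$, and let the weights $p_j>0$ sum to one. There is a list of $B^4$ partitions, each with at most $4B$ classes, whose mean error vector $\bar v$ satisfies*

$$\Big(\sum_jp_j\bar v_j^2\Big)^{1/2}\le\frac{14}{B^2}.$$

A single partition generally leaves an error of order $1/B$. The list is constructed in Appendix A.2. Randomized rounding also gives a second-order gain in online calibration (Fishelson et al., 2025). Here the difficulty is that every class must report its own pooled quantile, so the reported values cannot be chosen freely.

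#### 3.2.3. Calibration

For each target unit $x$:

1. Draw a partition uniformly from the list, and find the class $A$ of $j(x)$.
2. Compute the scores of the $N_A$ plots of $D_2$ whose features lie in $A$.
3. Let $L_A$ be the $\lceil\tau(N_A+1)\rceil$th smallest score, or 1 if this rank exceeds $N_A$.
4. Report $\hat C=I_{j(x)}(L_A)$.

Given $D_1$ and the partition, this is class-wise (Mondrian) split conformal prediction (Vovk et al., 2005). Its marginal coverage is thus at least $\tau$ for every i.i.d. law on $[0,1]^d\times[0,1]$, also outside $\mathcal P$.

### 3.3. Evaluation measures

Let $V=P(Y\in\hat C\mid D,X,U)-\tau$. The *feature error* and the *size error* are

$$\Delta_X=\|E[V\mid X]\|,\qquad \Delta_S=\|E[V\mid D,L]\|.\tag{3}$$

The feature error controls all strata that are fixed before sampling, including strata unknown to the analyst. In such a stratum with probability $\delta$, the expected coverage is within $\Delta_X/\sqrt\delta$ of $\tau$. The size error concerns the strata formed by the lengths on the finished map.

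The trade-off is described by

$$S_n(\varepsilon)=\inf\Big\{\sup_{P\in\mathcal P}\Delta_S:\ \sup_{P\in\mathcal P}\Delta_X\le\varepsilon\Big\},$$

where the infimum is over all methods.

## 4. Results

### 4.1. The trade-off over all methods

**Theorem 1.** *Let $0<\alpha\le1/5$, $0<\beta\le1$ and $d\ge1$. There are constants $0<c_1<1<c_2$, depending only on $\alpha,\beta,d$, such that for all $n\ge2$*

$$S_n(\varepsilon)\asymp\min\big\{1,(n\varepsilon^{d/\beta})^{-1/2}\big\}\qquad\text{if }0\le\varepsilon\le c_1\varepsilon_n,\tag{4}$$

$$S_n(\varepsilon)\asymp n^{-1/2}\varepsilon^{-1/4}\qquad\text{if }c_2\varepsilon_n\le\varepsilon\le1.\tag{5}$$

The lower bounds are proved in Appendix B. The one in Eq. (4) also holds if the size error is conditioned on $L$ alone. The upper bounds follow from two propositions, proved in Appendix A.

**Proposition 1.** *For every $P\in\mathcal P$, the interval (1) satisfies*

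$$\Delta_X\le6(k/n)^{\beta/d},\qquad\Delta_S\le(k+1)^{-1/2}+6(k/n)^{\beta/d}.$$

**Proposition 2.** *Put $b=B^{-2}+\varepsilon_n+\sqrt{B/n}$. For every $P\in\mathcal P$, the procedure of Section 3.2 satisfies*

$$\Delta_X\le\|E[V\mid D,X]\|\lesssim b,\qquad\Delta_S\le4\sqrt{B/n}.$$

*Its endpoints differ from $F_X^{-1}(\alpha/2)$ and $F_X^{-1}(1-\alpha/2)$ by $O(\sqrt b)$ in $L^2$.*

For Eq. (4), take $k=\lfloor n(\varepsilon/6)^{d/\beta}\rfloor$ and note that $\varepsilon\le(n\varepsilon^{d/\beta})^{-1/2}$ when $\varepsilon\le\varepsilon_n$. For Eq. (5), take $B=\lceil K\varepsilon^{-1/2}\rceil$, with $K$ so large that the term $B^{-2}$ contributes at most $\varepsilon/2$ to the bound on $\Delta_X$. Since $\varepsilon\ge\varepsilon_n\ge n^{-1/3}$, we have $\sqrt{B/n}\lesssim\varepsilon_n$. Hence $\Delta_X\le\varepsilon$ if $c_2$ is large.

In the first regime, varying $k$ traces the whole optimal curve, and no method improves on it by more than a constant factor. A fixed $k$ gives a feature error of order at most $n^{-\beta/d}$, which is much smaller than $\varepsilon_n$. Any recalibration that brings the worst-case size error down to $O(\varepsilon_n)$ must raise the worst-case feature error to order $\varepsilon_n$.

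In the second regime, the rate does not involve the dimension. Between the regimes, the size error falls by a factor of order $n^{1/2}\varepsilon_n^{5/4}\ge n^{1/12}$ (Table 1).

**Table 1.** Order of the optimal size error on either side of the threshold, for $\beta=1$ and large $n$.

| Features $d$ | $S_n(c_1\varepsilon_n)$ | $S_n(c_2\varepsilon_n)$ |
|---|---|---|
| 1 | $n^{-1/3}$ | $n^{-5/12}$ |
| 5 | $n^{-1/7}$ | $n^{-13/28}$ |
| 10 | $n^{-1/12}$ | $n^{-23/48}$ |

### 4.2. Worst-slab coverage by length

Kuronen et al. (2025) inspected windows of lengths that contain at least a fraction $\delta$ of the units. This coarser measure also detects the conflict. Given $D$, consider the fraction $\delta$ of the target population with the shortest intervals, with ties broken at random. Let $\Delta_\delta(D)\ge0$ be the amount by which their coverage falls short of $\tau$.

**Proposition 3.** *Under the assumptions of Theorem 1, let $0<\delta\le1/2$, $0<\varepsilon\le c_1\varepsilon_n$ and $\kappa=2+n\varepsilon^{d/\beta}$. If a method has $\Delta_X\le\varepsilon$ throughout $\mathcal P$, then for some $P\in\mathcal P$*

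$$E\,\Delta_\delta(D)\ge\frac{c_3}{\sqrt{\kappa\log\kappa}}-c_4\varepsilon,$$

*where $c_3,c_4>0$ depend only on $\alpha,\beta,d$.*

### 4.3. The best compromise for a given number of neighbors

To obtain exact constants, we use the idealization of Cover and Hart (1967), in which the neighbors have the same conditional distribution as the target.

In this *local model*, $F$ is a random continuous distribution function on $[0,1]$ with an arbitrary law $\Pi$. Given $F$, the responses $Y_1,\dots,Y_k,Y$ are i.i.d. from $F$. A rule reports $[0,Q]$, where $Q=Q(Y_1,\dots,Y_k,U)\in[0,1]$, and it may be tuned to $\Pi$. If $Y$ is the absolute residual of a fixed predictor, $Q$ is the halfwidth. With $V=F(Q)-\tau$, the errors are $\Delta_X=\|E[V\mid F]\|$ and $\Delta_S=\|E[V\mid Q]\|$. Put

$$\sigma_k=\sqrt{\alpha(1-\alpha)/k},\qquad\Gamma(s)=\max_{0\le t\le1}(t-s)\sqrt{1-t^2}.$$

**Theorem 2.** *In the local model, fix $s\ge0$ and let $k\to\infty$.*

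*(a) For every $\Pi$ there is a rule with $\Delta_S\le(s+o(1))\sigma_k$ and $\Delta_X\le(\Gamma(s)+o(1))\sigma_k$. The $o(1)$ terms are uniform in $\Pi$.*

*(b) There are laws $\Pi_k$ under which all rules with $\Delta_S\le(s+o(1))\sigma_k$ have $\Delta_X\ge(\Gamma(s)-o(1))\sigma_k$.*

The proof is in Appendix C. We have $\Gamma(0)=1/2$, and $\Gamma(s)=0$ exactly when $s\ge1$. In the worst case, removing the size error thus costs half a binomial standard error in feature error. Removing the feature error costs a full standard error in size error. The two errors balance at about $0.30\,\sigma_k$.

## 5. Discussion

The compromise met by Kuronen et al. (2025) cannot be removed in the worst case by another score or another learning algorithm. Size-stratified coverage should therefore not be read as a proxy for feature-conditional coverage. In regime (4), moving along the optimal curve improves one measure and worsens the other.

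The results suggest two choices. If average coverage in fixed forest types matters most, the order statistics of a small neighborhood are rate-optimal. If users select cells by the displayed length, one can accept a feature error of order $\varepsilon_n$ and calibrate within random classes. The size error is then $O(n^{-5/12})$ in every fixed dimension.

Several restrictions remain. Theorem 1 does not describe the window $c_1\varepsilon_n<\varepsilon<c_2\varepsilon_n$, smoothness above one, or dependent plots, and its procedures are tuned with $\beta$. The feature error covers all strata, so the lower bounds do not apply when only a few prespecified strata matter. Theorem 2 is asymptotic in $k$, and its optimal rule uses knowledge of $\Pi$. We have not tested the new procedure on inventory data.

## Appendix A. Proofs of the upper bounds

### A.1. Proof of Proposition 1

For $k=0$ the interval is $[0,1]$ with probability $\tau$ and a point otherwise, so the claim holds. Let $k\ge1$, and let $r$ be the distance from $x$ to its $k$th neighbor. The $\mu$-mass of the ball of radius $r$ around $x$ is at least $r^d/2$. This mass has a Beta$(k,n+1-k)$ law, with second moment at most $2(k/n)^2$. Since $\beta/d\le1$, Jensen's inequality gives

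$$\|r^\beta\|\le3(k/n)^{\beta/d}.\tag{6}$$

Given all features, the variables $Z_l=F_{X_l}(Y_l)$ of the neighbors are i.i.d. uniform, and $|F_x(Y_l)-Z_l|\le r^\beta$. The same bound holds for the order statistics. With $Z_{(0)}=0$ and $Z_{(k+1)}=1$,

$$|V-(Z_{(i+R)}-Z_{(i)}-\tau)|\le2r^\beta.$$

Given the features, $Z_{(i+R)}-Z_{(i)}$ has mean $\tau$ and variance at most

$$\frac1{4(k+2)}+\frac1{4(k+1)^2}\le\frac1{k+1}.$$

Both bounds now follow from Eq. (6) and $\Delta_S\le\|V\|$. ∎

### A.2. Proof of Lemma 1

Use the inner product $\langle g,v\rangle=\sum_jp_jg_jv_j$, with norm $|\cdot|_p$. We first show that for every $g$ with $|g|_p=1$, some partition with at most $4B$ classes satisfies

$$\langle g,v\rangle\ge-4\pi/B^2.\tag{7}$$

*Blocks.* Number the cubes so that $g_1\le\dots\le g_M$. The first block is the longest initial segment that minimizes $q$ among all initial segments. Remove it and repeat. This is the minimum lower sets algorithm of isotonic regression (Barlow et al., 1972).

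The pooled quantile of a disjoint union lies between those of its parts. Hence the block quantiles increase, since otherwise a block could have been extended.

Every initial segment $I$ of a block $E$ has $q(I)\ge q(E)$. So the terms $p_j\{\hat G_j(q(E))-\tau\}$ have a nonpositive sum over $I$, and they sum to zero over $E$. Their sums over final segments of $E$ are therefore nonnegative. Summation by parts gives, for any constant $\gamma$,

$$\sum_{j\in E}p_j(g_j-\gamma)\{\hat G_j(q(E))-\tau\}\ge0.\tag{8}$$

*Classes.* For $j$ in block $E$, put

$$t_j=q(E)+\tfrac12+\tfrac1\pi\arctan g_j\in(0,2).$$

Both varying terms are nondecreasing in $j$. Cut $[0,2)$ into $2B$ windows of width $1/B$. A block whose values $t_j$ meet several windows forms a class by itself. There are fewer than $2B$ such blocks, because no two cross the same window boundary. For each window, merge all blocks that lie within it into one class. This gives at most $4B$ classes.

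A class of the first kind contributes a nonnegative amount to $\langle g,v\rangle$, by Eq. (8). Consider a merged class $A$. For each of its blocks $E$ we have $|q(A)-q(E)|\le1/B$, and so

$$|\hat G_j(q(A))-\hat G_j(q(E))|\le2/B.$$

Let $\gamma$ be the point of $[\min_Ag,\max_Ag]$ closest to zero. For $j\in A$,

$$|g_j-\gamma|\le(1+g_j^2)\,|\arctan g_j-\arctan\gamma|\le\pi(1+g_j^2)/B.$$

By Eqs. (2) and (8),

$$\sum_{j\in A}p_jg_jv_j=\sum_{j\in A}p_j(g_j-\gamma)v_j\ge-\frac{2\pi}{B^2}\sum_{j\in A}p_j(1+g_j^2).$$

Summing over the classes proves Eq. (7).

*The list.* We use the approachability argument of Blackwell (1956). Put $\eta=4\pi/B^2$, and let $\Sigma_t$ be the sum of the first $t$ error vectors. Choose the next partition by Eq. (7) with $g=-\Sigma_t/|\Sigma_t|_p$, or with any unit vector $g$ if $\Sigma_t=0$. Error vectors have norm at most one, so

$$|\Sigma_{t+1}|_p^2\le|\Sigma_t|_p^2+2\eta|\Sigma_t|_p+1.$$

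Induction gives $|\Sigma_t|_p\le\eta t+\sqrt t$. For $t=B^4$ we obtain $|\bar v|_p\le(4\pi+1)/B^2$. ∎

### A.3. Proof of Proposition 2

*Pilot errors.* Let $\zeta(x)=\sup_y|\hat F_{j(x)}(y)-F_x(y)|$. Let $z$ be the center of the cube of $x$, let $k$ be the number of pilot neighbors, and let $r$ be their largest distance from $z$.

As in A.1, their empirical distribution function differs from $F_z$ by at most $r^\beta$ plus the Kolmogorov distance of a uniform sample of size $k$. The latter exceeds $u$ with probability at most $2e^{-2ku^2}$ (Massart, 1990), so its $L^2$ norm is at most $k^{-1/2}$. Passing to the net at most doubles the error and adds $1/n$. Replacing $z$ by $x$ adds at most $\varepsilon_n$. With Eq. (6), $\|\zeta(X)\|\lesssim\varepsilon_n$.

Let $\mu_j\ge1/(2M)$ be the mass of cube $j$, and put $\chi^2=\sum_j(p_j-\mu_j)^2/\mu_j$. Adding variances and squared biases gives

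$$E\chi^2\le\frac{n_1M+\sum_j\mu_j^{-1}-M^2}{(n_1+M)^2}\le\frac M{n_1}\lesssim\varepsilon_n^2.$$

*Size error.* Condition on $D_1$ and the partition. Let $G_x(\ell)$ be the probability of $I_{j(x)}(\ell)$ under $F_x$, and let $G_A$ be its $\mu$-average over the class $A$. Both belong to $\mathcal F$, and $|G_x-\hat G_{j(x)}|\le2\zeta(x)$.

Put $\eta_A=G_A(L_A)-\tau$. Given $N_A$, the variable $G_A(L_A)$ is the uniform order statistic of rank $\lceil\tau(N_A+1)\rceil$, where rank $N_A+1$ means the value 1. Hence $E[\eta_A^2\mid N_A]\le2/(N_A+1)$. Since $N_A$ is binomial,

$$E\eta_A^2\le\frac2{(n_2+1)\mu(A)}.$$

The length is determined by $D$, the partition and the class of $X$. Given these, $V$ has mean $\eta_A$. Therefore

$$\Delta_S^2\le E\sum_A\mu(A)\eta_A^2\le16B/n.\tag{9}$$

*Feature error.* Let $j=j(X)$, and let $A$ be its class. Then

$$V=v_j+\{G_X(q(A))-\hat G_j(q(A))\}+\{G_X(L_A)-G_X(q(A))\}.$$

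The second term is at most $2\zeta(X)$ in absolute value. By the density bounds, the third is at most $4|\eta_A|+4|G_A(q(A))-\tau|$ in absolute value. Eq. (2) gives

$$|G_A(q(A))-\tau|\le\frac1{\mu(A)}\int_A\Big(2\zeta(x)+\Big|1-\frac{p_{j(x)}}{\mu_{j(x)}}\Big|\Big)d\mu(x).$$

By Jensen's inequality and Eq. (9), the last two terms of $V$ have $L^2$ norm $\lesssim\varepsilon_n+\sqrt{B/n}$.

Given $(D,X)$, the first term has mean $\bar v_j$. Treating the cubes with $p_j<\mu_j/2$ separately,

$$\sum_j\mu_j\bar v_j^2\le2|\bar v|_p^2+4\chi^2.$$

Lemma 1 now yields $\|E[V\mid D,X]\|\lesssim b$.

*Endpoints.* Put $\ell^*=G_X^{-1}(\tau)$, a function of $(D,X)$. Since $G_X\in\mathcal F$, we have $V^2\le2V(L-\ell^*)$. Thus

$$EV^2\le2\Delta_S+2\|E[V\mid D,X]\|\lesssim b.$$

Each tail probability of $\hat C$ under $F_X$ is within $|V|/2+2\zeta(X)$ of $\alpha/2$. So each endpoint is within $|V|+4\zeta(X)$ of the corresponding quantile. ∎

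## Appendix B. Proofs of the lower bounds

Fix a method with $\Delta_X\le\varepsilon$ throughout $\mathcal P$, and let $s=\sup_{\mathcal P}\Delta_S$. Write $W=L-\tau$.

Let $\psi=1$ on $[1/4,3/4]$ and $\psi=-1$ elsewhere on $[0,1]$. We take $X$ uniform and give $Y$ the conditional density $1+\theta(X)\psi(y)$, with $|\theta|\le1/2$. This law belongs to $\mathcal P$ if $|\theta(x)-\theta(x')|\le4|x-x'|^\beta$. With $\Psi=\int_{\hat C}\psi$,

$$V=W+\theta(X)\Psi,\qquad|\Psi|\le1-L,\qquad\Psi\ge\alpha-|W|.\tag{10}$$

For the last inequality, note that $\psi$ integrates to $\alpha$ over every interval of length $\tau$ in $[0,1]$. The interval $\hat C$ differs from one of these by a set of measure $|W|$.

Suppose that two choices $\theta_\pm$ differ by at most $2a$, and only on a set of volume $w$. Let $f_\pm$ be the densities of $D$. The squared Hellinger distance is subadditive over independent observations, so $\int(\sqrt{f_+}-\sqrt{f_-})^2\le2nwa^2$. By the Cauchy–Schwarz inequality, every statistic $T=T(D,U)$ satisfies

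$$|E_+T-E_-T|\le a\sqrt{2nw}\,(\|T\|_++\|T\|_-).\tag{11}$$

Inequalities of this type underlie the bounds of Derumigny and Schmidt-Hieber (2023). We apply it on Assouad-type hypercubes.

### B.1. Proof of the lower bound in Eq. (4)

Since $S_n$ is nonincreasing, we may assume $\varepsilon>0$. Put $a=2^{d+1}\varepsilon/\alpha$, which is at most $1/2$ if $c_1$ is small. Put $h=1/\lfloor a^{-1/\beta}\rfloor$, so that $a^{1/\beta}\le h\le2a^{1/\beta}$.

Divide the feature space into cubes of side $h$. Let $\varphi_j$ take values in $[0,1]$, vanish outside cube $j$, equal 1 on the concentric *core* of side $h/2$, and be $(4/h)$-Lipschitz. For a sign vector $\omega$, put $\theta_\omega=a\sum_j\omega_j\varphi_j$. Then

$$|\theta_\omega(x)-\theta_\omega(x')|\le\min\{2a,\,4a|x-x'|/h\}\le4|x-x'|^\beta,$$

so all these laws belong to $\mathcal P$. Because $W$ is a function of $L$, Eq. (10) gives $\|W\|_\omega\le s+a$.

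Let $b_\omega(x)=E_\omega[V\mid X=x]$. Fix $x$ in core $j$, and take two sign vectors that differ only in $\omega_j=\pm1$. With expectations taken at $X=x$, Eq. (10) gives

$$2a\alpha\le|b_+(x)|+|b_-(x)|+a(E_+|W|+E_-|W|)+|E_+W-E_-W|.\tag{12}$$

Bound the last term by Eq. (11) with $w=h^d$. Then average over $\omega$ and integrate over the cores, whose total volume is $2^{-d}$. This yields

$$2^{-d}a\alpha\le\varepsilon+a\big(1+\sqrt{2nh^d}\big)(s+a).$$

The left side equals $2\varepsilon$. Hence

$$s+a\ge\frac{2^{-d-1}\alpha}{1+\sqrt{2nh^d}}\gtrsim\min\{1,(n\varepsilon^{d/\beta})^{-1/2}\}.$$

The ratio of $\varepsilon$ to this minimum is $\max\{\varepsilon,(\varepsilon/\varepsilon_n)^{1+d/(2\beta)}\}\le c_1$. So the term $a$ can be absorbed when $c_1$ is small. ∎

### B.2. Proof of the lower bound in Eq. (5)

Let $\varepsilon_n\le\varepsilon\le1$. Then $n^{-1/2}\varepsilon^{-1/4}\le\varepsilon$, so we may assume $s\le\min\{\varepsilon,\alpha/12\}$. Let $K\ge1$ be a constant to be chosen, and put

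$$B=\max\{1,\lfloor1/(K\sqrt\varepsilon)\rfloor\},\qquad w=1/B,\qquad\lambda=\alpha/30,\qquad a=\lambda\sqrt{B/n}.$$

Then $1/(2K\sqrt\varepsilon)\le B\le\varepsilon^{-1/2}$ and $a\le\lambda\varepsilon$.

Let $t$ be the first coordinate of $X$. Cut its range into $B$ strips of width $w$, and let $J$ be the strip containing $t$. Let $\varphi(t)$ be the minimum of 1 and $4/w$ times the distance to the nearest strip endpoint, so that $E\varphi=3/4$. For $\omega\in\{-1,1\}^B$, put

$$\theta_\omega=\theta_0+a\omega_J\varphi,\qquad\theta_0=(1+t)/30.$$

These functions take values in $[0,1/10]$ and are 1-Lipschitz, so the laws belong to $\mathcal P$.

*Step 1: the length reveals the strip.* Put $\ell_\omega=1-\alpha/(1-\theta_\omega)$, which is at least $7/9$. The miscoverage of $\hat C$ is at least $(1-\theta_\omega)(1-L)$, with equality if $L\ge3/4$. Hence $V\le(1-\theta_\omega)(L-\ell_\omega)$, with equality if $L\ge\ell_\omega$. It follows that

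$$0.9\,E_\omega(L-\ell_\omega)^2\le E_\omega[VL]-E_\omega[V\ell_\omega]\le s+\varepsilon\le2\varepsilon.$$

The function $\ell_0(t)=1-\alpha/(1-\theta_0)$ is monotone, with slope at least $\alpha/30$ in absolute value, and $|\ell_\omega-\ell_0|\le a\le\sqrt\varepsilon$. Let $\hat t\in[0,1]$ minimize $|L-\ell_0(\hat t)|$, and let $\hat J$ be its strip. Then $\|\hat t-t\|_\omega\le90\sqrt\varepsilon/\alpha$.

If $B=1$, then $\hat J=J$. Otherwise $w\ge K\sqrt\varepsilon$, and for every $u>0$

$$P_\omega(\hat J\ne J)\le2u+\{90/(\alpha Ku)\}^2.$$

Choose $u$ and then $K$ so that this bound is at most $\alpha/32$.

Let $\pi_j=P(\hat J=j\mid D)$, which is the same function of $D$ for every $\omega$. Call strip $j$ *light* if $\pi_j\le2w$. The other strips have total $\pi$-mass at most

$$2\sum_j(\pi_j-w)_+\le2P(\hat J\ne J\mid D).$$

So, with probability at least $1-3\alpha/32$, we have $\hat J=J$ and this strip is light.

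*Step 2: a test function of the length.* Let $\eta=E_\omega[V\mid D,L]$. By Eq. (10), $|W|\le|\eta|+(\alpha+|W|)/10$, and so $\Psi\ge(8\alpha-10|\eta|)/9$. Therefore

$$E_\omega[\varphi\Psi]\ge2\alpha/3-10s/9\ge\alpha/2.$$

Put $g=\omega_{\hat J}\,1\{\hat J\text{ is light}\}$. For fixed $\omega$ this is a function of $(D,L)$ with $|g|\le1$, so $E_\omega[Vg]\le s$. Write $V=V_0+a\omega_J\varphi\Psi$, where $V_0=W+\theta_0\Psi$. Step 1 gives

$$E_\omega[\omega_J\varphi\Psi g]\ge\alpha/2-3\alpha/16\ge\alpha/4.$$

Define $T_j=1\{j\text{ is light}\}\,E[V_01\{\hat J=j\}\mid D]$. This is again the same function of $D$ for every $\omega$. We have shown that

$$s\ge a\alpha/4+\sum_j\omega_jE_\omega T_j.\tag{13}$$

*Step 3: the data cannot cancel the signs.* Let $e_j^2=E_\omega[\eta^21\{\hat J=j\}\mid D]$. The Cauchy–Schwarz inequality and $|V-V_0|\le a$ give

$$|T_j|\le\sqrt{2w}\,e_j+2aw.$$

Now draw $\omega$ uniformly, and take norms under the joint law of $(\omega,D)$. Since $\sum_j\|e_j\|^2\le s^2$, we get $\sum_j\|T_j\|\le\sqrt2\,s+2a$. By Eq. (11), $|E[\omega_jT_j]|\le\sqrt2\,\lambda\|T_j\|$. Averaging Eq. (13) over $\omega$ therefore yields

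$$s\ge a\alpha/4-2\lambda s-3\lambda a.$$

Thus $s\ge a\alpha/10\gtrsim n^{-1/2}\varepsilon^{-1/4}$. ∎

### B.3. Proof of Proposition 3

Use the laws of B.1, for which $nh^d\lesssim\kappa$ and $a\sqrt\kappa\lesssim1$. For two sign vectors that differ in one place, let $\Lambda=\log(f_+/f_-)$. Under either law, $\Lambda$ is a sum of independent terms bounded by $3a$. Its variance and the absolute value of its mean are $\lesssim a^2\kappa$. By Bernstein's inequality, there is $u\lesssim a\sqrt{\kappa\log\kappa}$ with $E_\pm(|\Lambda|-u)_+\le a\alpha/2$.

Since $|f_+-f_-|\le|\Lambda|(f_++f_-)/2$ and $|W|\le1$,

$$|E_+W-E_-W|\le\tfrac u2(E_+|W|+E_-|W|)+a\alpha/2.$$

Insert this in Eq. (12) and average as before. For some $\omega$,

$$E_\omega|W|\ge\frac\varepsilon{2a+u}\gtrsim(\kappa\log\kappa)^{-1/2}.$$

Given $D$, let $m$ be the mean of $W$. Let $m_-$ and $m_+=2m-m_-$ be its means over the lower and upper halves of its distribution, and put $z=\max\{-m_-,0\}$. The median lies in $[m_-,m_+]$, and the mean absolute deviation from it is $m-m_-$. Hence

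$$E[|W|\mid D]\le(m-m_-)+(m_++2z)\le3m+4z.$$

By Eq. (10), $Em\le\varepsilon+a$ and $\Delta_\delta(D)\ge z-a$. Taking expectations completes the proof. ∎

## Appendix C. Proof of Theorem 2

*(a)* Let $Z_{(j)}=F(Y_{(j)})$ and $e_j=Z_{(j)}-j/(k+1)$ for $0\le j\le k+1$, with $Y_{(0)}=0$ and $Y_{(k+1)}=1$. The $Z_{(j)}$ are uniform order statistics, independent of $F$.

Represent them as $\Sigma_j/\Sigma_{k+1}$, where the $\Sigma_j$ are partial sums of standard exponential variables and $\Sigma_{k+1}$ is independent of the ratios. Then

$$\Sigma_{k+1}(e_j-e_i)=\{\Sigma_j-\Sigma_i-(j-i)\}-\frac{j-i}{k+1}\{\Sigma_{k+1}-(k+1)\}.$$

Doob's inequality gives, for every $i$ and $1\le h\le k+1$,

$$\Big\|\max_{|j-i|\le h}|e_j-e_i|\Big\|_{L^4}=O(\sqrt h/k).\tag{14}$$

Put $r=\lceil\tau k\rceil$, $\xi=e_r$ and $\sigma=\|\xi\|=(1+o(1))\sigma_k$. Let $m=E[\xi\mid Y_1,\dots,Y_k]$ and $t=\|m\|/\sigma\le1$. Set $\lambda=(1-s/t)_+$, with $\lambda=0$ if $t=0$. Report $Q=Y_{(r')}$, where $r'$ is $r-\lfloor\lambda(k+1)m\rfloor$ truncated to $\{0,\dots,k+1\}$.

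We claim that, uniformly in $\Pi$,

$$\|V-(\xi-\lambda m)\|=O(k^{-5/8}).\tag{15}$$

On the event $|m|\le k^{-1/4}$ there is no truncation for large $k$. There the difference is $e_{r'}-e_r+O(1/k)$ with $|r'-r|\le3k^{3/4}$, and Eq. (14) applies. The complementary event has probability $O(k^{-1/2})$. On it the difference is at most $2\max_j|e_j|+2|m|+O(1/k)$, whose $L^4$ norm is $O(k^{-1/2})$. Hölder's inequality gives Eq. (15).

Conditioning on the neighbors, we obtain

$$\Delta_S\le(1-\lambda)t\sigma+o(\sigma)\le(s+o(1))\sigma.$$

Since $E[\xi\mid F]=0$ and $E[m\xi]=t^2\sigma^2$,

$$\|E[m\mid F]\|\le\|m-t^2\xi\|=\sigma t\sqrt{1-t^2}.$$

Thus $\Delta_X\le(t-s)_+\sqrt{1-t^2}\,\sigma+o(\sigma)\le(\Gamma(s)+o(1))\sigma$.

*(b)* We may assume $s<1$. Let $t\in(s,1)$ attain $\Gamma(s)$, and put $\rho=\sqrt{1-t^2}$ and $\nu=kt^2/\rho^2$. Let $\tau+\theta$ have the Beta$(\nu\tau,\nu\alpha)$ law. Let $F$ be linear on $[0,\tau]$ and on $[\tau,1]$, with $F(\tau)=\tau+\theta$.

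If $N$ of the neighbors lie in $[0,\tau]$, the posterior mean of $\theta$ is $m=(N-k\tau)/(\nu+k)$. The beta-binomial moments give

$$\|\theta\|=(1+o(1))\sigma_k\rho/t,\qquad\|m\|=\rho\|\theta\|,\qquad E\theta^4=O(k^{-2}).$$

With $W=Q-\tau$, we have $V=W+\theta+\zeta$, where $|\zeta|\le|\theta W|/\alpha$. Splitting at $|\theta|=k^{-1/4}$ gives

$$\|\zeta\|\le k^{-1/4}\|W\|/\alpha+O(k^{-3/4}).$$

Let $u=E[\theta\mid Q]=E[m\mid Q]$. Then $\|u\|\le\rho\|\theta\|$ and $\|W+u\|\le\Delta_S+\|\zeta\|$. These bounds imply $\|W\|=O(\sigma_k)$ and $\|\zeta\|=o(\sigma_k)$. Since $E[W\theta]=E[(W+u)u]-\|u\|^2$,

$$\Delta_X\|\theta\|\ge E[V\theta]\ge(1-\rho^2)\|\theta\|^2-s\sigma_k\rho\|\theta\|-o(\sigma_k^2).$$

Dividing by $\|\theta\|$ gives $\Delta_X\ge\{\rho(t-s)-o(1)\}\sigma_k=(\Gamma(s)-o(1))\sigma_k$. ∎
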